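\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Hidden Gaussian Component in Random Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We examine the fine structure of sums $Z_n=\sum_j a_jX_j$ of i.i.d.~random variables weighted by the eigenvalues or singular values of an Erd\H{o}s-R\'enyi-Gilbert graph with fixed edge probability. Although the graph is discrete, we prove that $k$ consecutive bulk eigenvalues, where $n^{\varepsilon}\le k\le n^{1/3000}$, can be coupled so that with high probability they lie within $e^{-k}$ of a random vector plus independent Gaussian noise of polynomially small size. We draw three consequences, in which $c=10^{-5}$. The normalized trace of $e^{itA}$, where $A$ is the adjacency matrix, is uniformly small for $n^{1/2+\varepsilon}\le t\le \exp(n^c)$. If the $X_j$ have finite positive variance, then, given a typical graph, $Z_n/n$ obeys a local limit theorem on intervals as short as $\exp(-n^c)$. If the $X_j$ are random signs, then the atoms of $Z_n$ have Poisson statistics at depths of $n^{\varepsilon}$ to $n^c$ eigenvalue spacings below the largest atom.
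\end{abstract}

\maketitle

\section{Introduction}

The normal approximation of de Moivre was a local theorem: it described individual values of the binomial distribution. Local statements are more delicate than the central limit theorem because they depend on arithmetic. A sum of $n$ random signs lives on a lattice, and its normal approximation says nothing useful about intervals shorter than the mesh. Random weights can remove this obstruction. Klartag and Sodin \cite{KS} showed that weights drawn uniformly from a sphere improve the rate in the Berry-Esseen theorem. Borgs, Chayes, Mertens and Nair \cite{BCMN} showed that the signed sums of independent weights with a suitable density look locally like a Poisson process. In both cases the smoothing comes from the continuous distribution of the weights.

Ch\'avez and Waldor \cite{CW} introduced the sums
\begin{equation*}
Z_n(\boldsymbol a)=a_1X_1+\cdots+a_nX_n,\qquad W_n(\boldsymbol a)=n^{-1}Z_n(\boldsymbol a),
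\end{equation*}
whose weights are the eigenvalues or the singular values of a random graph in $\mathcal G(n,p)$. For symmetric sub-gaussian $X_j\sim X$ they found that $W_n$ converges in distribution to $pX+N_p$, where $N_p$ is an independent centered normal variable with variance $p(1-p)\operatorname{Var}X$. This limit has a smooth density. Yet when $X$ is a random sign, the whole construction is a function of finitely many coin tosses, and the weights are algebraic integers.

We ask whether spectral weights nevertheless behave like continuous random variables, and what this says about $Z_n$ at scales far below those of the central limit theorem. We show that they do in a strong sense. Up to an error smaller than every power of $n$, a long run of eigenvalues contains independent Gaussian noise.

\subsection{Notation and Terminology}

We fix $p\in(0,1)$ and a small $\varepsilon>0$, and put $\sigma=\sqrt{p(1-p)}$. The adjacency matrix $A$ of $G\sim\mathcal G(n,p)$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and singular values $s_1\ge\cdots\ge s_n$. The \emph{energy} of $G$ is $\mathcal E(G)=\sum_j s_j$. The i.i.d.~variables $X_j\sim X$ are independent of $G$, and $\PP_X$, $\E_X$ refer to them alone, with $G$ held fixed.

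An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. We always take $n$ large. Positive constants $C,c$ may change from line to line and may depend on $p$, $\varepsilon$ and other fixed data. We write $|\cdot|$ for the Euclidean norm of a vector or the Hilbert-Schmidt norm of a matrix, $\|\cdot\|$ for the operator norm, $V_a$ for row $a$ of a matrix $V$, and $\one$ for the all-ones vector.

\subsection{Statement of Results}

The first theorem is the main result. Bulk eigenvalues are spaced about $n^{-1/2}$ apart.

\begin{theorem}\label{T1}
Suppose $n^{\varepsilon}\le k\le n^{1/3000}$ and $J$ is a deterministic set of $k$ consecutive integers in $[\varepsilon n,(1-\varepsilon)n]$. On a common probability space one can construct $G\sim\mathcal G(n,p)$, a random vector $y\in\R^J$, and a standard Gaussian vector $g\in\R^J$ independent of $y$, such that w.h.p., uniformly in $k$ and $J$,
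\begin{equation*}
\max_{j\in J}\big|\lambda_j-y_j-k^{-200}n^{-1/2}g_j\big|\le e^{-k}.
\end{equation*}
\end{theorem}

The other three theorems are derived from it. Set $c_0=10^{-5}$. We have not tried to optimize any exponent. The second theorem says that, past the inverse eigenvalue spacing, the spectrum resonates with no frequency in a stretched-exponential range.

\begin{theorem}\label{T2}
The supremum of $|n^{-1}\tr e^{itA}|$ over $n^{1/2+\varepsilon}\le|t|\le\exp(n^{c_0})$ converges to zero in probability.
\end{theorem}

The third theorem is a local limit theorem for a single typical graph. Lattice distributions are allowed.

\begin{theorem}\label{T3}
Suppose $X$ has finite positive variance, and let $\rho$ be the density of $p(X-\E X)+N_p$. For $\boldsymbol a=\boldsymbol\lambda$ and for $\boldsymbol a=\boldsymbol s$,
\begin{equation*}
\sup_I\frac1{|I|}\Big|\PP_X\big(W_n(\boldsymbol a)-\E_XW_n(\boldsymbol a)\in I\big)-\int_I\rho\Big|\to0
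\end{equation*}
in probability, where $I$ ranges over bounded intervals of length at least $\exp(-n^{c_0})$.
\end{theorem}

The last theorem resolves individual atoms. Suppose $X$ is a Rademacher variable. Given $G$, both $Z_n(\boldsymbol\lambda)$ and $Z_n(\boldsymbol s)$ are uniformly distributed on the same multiset of $2^n$ signed sums, which we call the \emph{atoms}. The largest is $\mathcal E(G)$. The \emph{depth} of an atom $z$ is
\begin{equation*}
\operatorname{dep}(z)=\frac{\sqrt n}{\pi\sigma}\big(\mathcal E(G)-z\big),
\end{equation*}
so that the unit of depth is the mean eigenvalue spacing at the origin.

\begin{theorem}\label{T4}
Suppose $\Delta=\Delta_n$ is deterministic and $n^{\varepsilon}\le\Delta\le n^{c_0}$. Let $N$ be the number of atoms of depth at most $\Delta$. Then $(\log N)/\sqrt\Delta\to\pi/\sqrt3$ in probability. Moreover, as $z$ ranges over the atoms, the points
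\begin{equation*}
\frac{\pi N}{\sqrt{12\Delta}}\big(\operatorname{dep}(z)-\Delta\big)
\end{equation*}
converge in distribution to a Poisson process of intensity one on $\R$.
\end{theorem}

The closest work on discrete matrices concerns small ball probabilities. Following Vershynin \cite{Ver}, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} bounded the probability of an eigenvalue in one exponentially short interval. Han treated a fixed number of intervals, first for smoothed entries \cite{Han1} and then for discrete ones; see \cite[Thm.~1.2 and Sec.~1.4]{Han2}. Those estimates reach smaller scales than ours, but they are upper bounds and involve boundedly many eigenvalues. Theorem \ref{T1} approximates the joint law itself, for polynomially many eigenvalues. Both features are used in Theorem \ref{T4}.

The atoms of $Z_n$ are also, up to normalization, the energy levels of free fermions hopping on $G$. Poisson statistics for such levels are expected in the spirit of Berry and Tabor \cite{BT}. Cunden, Maltsev and Mezzadri \cite{CMM} give numerical and heuristic support for this expectation; see also \cite{LVG}. We know of no earlier proof in a model without continuous randomness. Theorem \ref{T4} covers only atoms near the top of the support.

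\subsection{Examples}

\begin{example}
Suppose $X$ is Rademacher. The density $\rho$ is the equal mixture of two normal densities with means $\pm p$ and variance $\sigma^2$. By Theorem \ref{T3}, w.h.p.~every interval $[x,x+h]\subset[-1,1]$ with $h=\exp(-n^{c_0})$ contains $(1+o(1))2^nh\rho(x)$ of the numbers $n^{-1}\sum_j\pm\lambda_j$. Such a statement must fail when $h=o(2^{-n})$.
\end{example}

\begin{example}
In Theorem \ref{T4}, let $z\ge z'$ be the two largest atoms of depth greater than $\Delta$. Then $N\sqrt n\,(z-z')/(\sigma\sqrt{12\Delta})$ converges in distribution to a standard exponential variable. Thus these atoms do not inherit the repulsion of the eigenvalues.
\end{example}

\subsection{Outline of the Paper}

Section \ref{S2} lists the results we quote. Section \ref{S3} bounds the density of the image of a fixed matrix under the adjacency matrix, with the sharp exponential constant. Section \ref{S4} deduces that almost invariant subspaces of polynomial dimension have no arithmetic structure, and applies this to the edges at one additional vertex. These edges supply the noise in Theorem \ref{T1}, which is proved in Section \ref{S5}. Theorems \ref{T2} and \ref{T3} are proved in Section \ref{S6} and Theorem \ref{T4} in Section \ref{S7}. Section \ref{S8} states two problems.

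\section{Random Matrix Prerequisites}\label{S2}

\subsection{Eigenvalues and Eigenvectors}

In Sections \ref{S2}--\ref{S5}, $B$ denotes the adjacency matrix of $\mathcal G(n,p)$, with eigenvalues $\mu_1\ge\cdots\ge\mu_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$. Let $\musc$ be the semicircular law on $[-2,2]$. For each fixed $\eta>0$ the following hold w.h.p.
\begin{itemize}
\item[(R1)] $\|B-p\one\one^T\|\le C\sqrt n$.
\item[(R2)] $\big|\#\{l:(\mu_l+p)/(\sigma\sqrt n)\in I\}-n\musc(I)\big|\le n^\eta$ for every interval $I$.
\item[(R3)] Every coordinate of $v_2,\ldots,v_n$ has modulus at most $n^{\eta-1/2}$.
\end{itemize}
For (R1) see \cite{FK}. Properties (R2) and (R3) are \cite[Thms.~2.12 and 2.16, with Rem.~2.4]{EKYY}, applied to $B+pI$. By (R1), $\mu_1=pn+O(\sqrt n)$ and $\mu_l=O(\sqrt n)$ for $l\ge2$. Also, for unit vectors $u$,
\begin{equation}\label{ones}
|Bu|=O(\sqrt n)\quad\text{implies}\quad\ip{u}{\one}=O(1).
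\end{equation}
Nguyen, Tao and Vu \cite[Thm.~2.7]{NTV} proved that, for $\delta\ge1/n$,
\begin{equation}\label{gap}
\max_l\PP(\mu_l-\mu_{l+1}\le\delta n^{-1/2})\le n^{o(1)}\delta.
\end{equation}

\subsection{Analytic Tools}

Put $\psi(y)=1-\cos y$. For $0\le q\le1$ we have
\begin{equation}\label{bern}
|1-q+qe^{iy}|\le\exp\big(-q(1-q)\psi(y)\big).
\end{equation}
For $u\in\R^n$ define
\begin{equation*}
d(u)=\Big(\sum_{a=1}^n\psi(u_a)\Big)^{1/2},\qquad d_*(u)=\min_{|\Omega|\ge n/3}\Big(\sum_{a\in\Omega}\psi(u_a)\Big)^{1/2}.
\end{equation*}
Both functions are $1$-Lipschitz, since $\sqrt{\psi(y)}=\sqrt2|\sin(y/2)|$. Lower bounds for them are a form of the least common denominator of Rudelson and Vershynin \cite{RV1}.

The Hanson-Wright inequality \cite{RV2} states that if $x$ has independent centered coordinates bounded by one, then
\begin{equation}\label{HW}
\PP\big(|x^TMx-\E x^TMx|>t\big)\le2\exp\big(-c\min\{t^2/|M|^2,\,t/\|M\|\}\big).
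\end{equation}

Finally, the indicator of an interval $I$ has a majorant and a minorant, due to Selberg, at $L^1$ distance $2\pi/T$ from it and with Fourier transforms supported in $[-T,T]$; see \cite{Vaaler}. Hence, if $W$ has characteristic function $\chi$ and $\rho$ is a bounded density with characteristic function $\hat\rho$, then for $|I|\ge1/T$,
\begin{equation}\label{selberg}
\frac1{|I|}\Big|\PP(W\in I)-\int_I\rho\Big|\le C\int_{-T}^T|\chi-\hat\rho|+\frac{C\sup\rho}{T|I|}.
\end{equation}

\section{A Computational Lemma for the Adjacency Matrix}\label{S3}

Let $|\gamma|\le2$ be deterministic and set
\begin{equation*}
L=n^{1/200},\qquad H=\frac{B}{\sigma\sqrt n}-\gamma I.
\end{equation*}
Suppose $1\le m\le L$, $L^7\le R\le L^8$ and $R\le D\le e^L$. Put $\tau=D/L^2$ and $\kappa=\sigma\sqrt n\,\tau$. Call an $n\times m$ matrix $V$ \emph{regular} if
\begin{gather*}
\|V^TV-I\|\le3L^{-2},\qquad\max_a|V_a|\le2n^{-2/5},\qquad|V^T\one|\le L,\\
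d(V\theta)\ge L^7/2\quad\text{whenever }\theta\in\R^m\text{ and }R<|\theta|\le D.
\end{gather*}
The error in the next lemma is $e^{o(n)}$ although there are $nm$ variables. A loss of $C^{nm}$ would not allow $m$ to grow polynomially. The exponential tilt is of the kind used in \cite{GH}, and reserving a small set of columns is an idea from \cite{Ver}.

\begin{lemma}\label{density}
Uniformly over deterministic $n\times m$ matrices $V$ and $V'$ with $V$ regular,
\begin{equation*}
\E\exp\Big(\frac{n\gamma}2\tr(V^THV)-\frac{\kappa^2}2|HV-V'|^2\Big)\le(\sigma\tau)^{-nm}e^{-nm\gamma^2/4+o(n)}.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Tilting.} The first term in the exponent equals $\sum_{a<b}t_{ab}B_{ab}-n\gamma^2|V|^2/2$, where $t_{ab}=\gamma\sqrt n\ip{V_a}{V_b}/\sigma=O(n^{-3/10})$. Regularity gives $|V|^2=m+o(1)$ and
\begin{equation*}
\sum_{a<b}t_{ab}=O(\sqrt nL^2),\qquad\frac{\sigma^2}2\sum_{a<b}t_{ab}^2\le\frac{n\gamma^2}4|V^TV|^2=\frac{nm\gamma^2}4+o(n).
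\end{equation*}
Since $\log\E e^{tB_{ab}}=pt+\sigma^2t^2/2+O(|t|^3)$, the exponential of the first term has expectation at most $e^{-nm\gamma^2/4+o(n)}$. Let $\E'$ be expectation under the law tilted by this exponential. Under it the $B_{ab}$, $a<b$, are independent Bernoulli variables with variances at least $\sigma_1^2=(1-L^{-2})\sigma^2$. It remains to prove, for every deterministic $V''$, that
\begin{equation}\label{goal}
\E'\exp\big(-\tau^2|BV-V''|^2/2\big)\le(\sigma\tau)^{-nm}e^{o(n)}.
\end{equation}

\emph{Reserving columns.} Put $\phi=\exp(-\sigma_1^2\psi)$ and let $\theta\sim N(0,\tau^2I_m)$. Choose $F\subset[n]$ by including each index independently with probability $L^{-3}$. If $R<|\theta|\le D$, then
\begin{equation*}
\E_F\prod_{b\in F}\phi(\ip\theta{V_b})\le\exp\big(-cL^{-3}d(V\theta)^2\big)\le e^{-cL^{11}}.
\end{equation*}
Also $\PP(|\theta|>D)\le e^{-cL^4}$. By Markov's inequality we can fix $F$ such that
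\begin{equation*}
|F|\le3n/L^3,\qquad\alpha:=\E_\theta\Big[1_{\{|\theta|>R\}}\prod_{b\in F}\phi(\ip\theta{V_b})\Big]\le e^{-L^3}.
\end{equation*}

\emph{Fourier transform.} Discard the rows indexed by $F$ from the exponent in \eqref{goal}, and write what remains as a Gaussian characteristic function. By \eqref{bern}, the left side of \eqref{goal} is at most
\begin{equation}\label{fourier}
\E_\Theta\prod_{a<b}\phi\big(\ip{\Theta_a}{V_b}+\ip{\Theta_b}{V_a}\big),
\end{equation}
where $\Theta_a=0$ for $a\in F$ and the other rows are independent copies of $\theta$. Split this expectation according to the set $S=\{a\notin F:|\Theta_a|\le R\}$. Keep only the pairs which meet $S$ and the pairs which join an index outside $S\cup F$ to $F$.

Fix the rows outside $S$, and let $\Xi$ be $\Theta$ with those rows replaced by zero. The argument of a pair meeting $S$ is $y_{ab}+h_{ab}$, where $h_{ab}$ is fixed and $y_{ab}=\ip{\Xi_a}{V_b}+\ip{\Xi_b}{V_a}$ has modulus at most $1/L$. For every real $h$ there is an $h'$ such that
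\begin{equation*}
\psi(y+h)\ge\tfrac12(1-L^{-2})(y+h')^2\qquad(|y|\le1/L).
\end{equation*}
Indeed, reduce $h$ to $[-\pi,\pi]$, and take $h'=h$ if $|h|\le2/L$ and $h'=0$ otherwise. On the subspace $V^T\Xi=0$, which has codimension at most $m^2$,
\begin{equation*}
\sum_{a<b}y_{ab}^2=|\Xi V^T|^2-2\sum_a\ip{\Xi_a}{V_a}^2\ge(1-4L^{-2})|\Xi|^2.
\end{equation*}
Thus, on each translate of this subspace, the product over pairs meeting $S$ is at most $e^{-P}$ for a nonnegative quadratic polynomial $P$ with Hessian at least $(1-6L^{-2})\sigma^2I$. In the complementary directions we use only $|\Xi|\le R\sqrt n$. Integration over the rows in $S$ therefore contributes at most
\begin{equation*}
(2\pi\tau^2)^{-m|S|/2}\Big(\frac{2\pi}{(1-6L^{-2})\sigma^2}\Big)^{m|S|/2}(2R\sqrt n)^{m^2}=(\sigma\tau)^{-m|S|}e^{o(n)}.
\end{equation*}
Each row outside $S\cup F$ then contributes $\alpha$. Summing over $S$ bounds \eqref{fourier} by $e^{o(n)}((\sigma\tau)^{-m}+\alpha)^{n-|F|}$. Since $1\le(\sigma\tau)^m\le e^{L^2}$, our choice of $F$ gives \eqref{goal}.
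\end{proof}

\section{Arithmetic Estimates for Erd\H{o}s-R\'enyi-Gilbert Graphs}\label{S4}

In this section and the next, $n^\varepsilon\le k\le2n^{1/3000}$ and $\gamma$ stays in a fixed compact subset of $(-2,2)$. We use (R1)--(R3) with $\eta=\varepsilon/10$, so that $n^\eta\le\omega:=k^{1/10}$.

\subsection{Almost Invariant Subspaces}

A \emph{frame} is an $n\times m$ matrix $U$ with $m\le L$, $U^TU=I$ and $\max_a|U_a|\le n^{-2/5}$, such that
\begin{equation}\label{frame}
HU=UT+wh^T,\qquad w\in\{0,\pm1\}^n,\quad\|T\|\le n^{-2/5},\quad|h|\le n^{-9/10}
\end{equation}
for some $w$, $T$ and $h$. Han \cite[Thm.~2.1]{Han2} studies this equation in bounded dimension by other means. We use an integral of Kac-Rice type in which the exponential constants cancel, as they do for Gaussian matrices \cite{ABC}.

\begin{proposition}\label{structure}
W.h.p., every vector $u$ in the range of a frame with $|u|\le e^L$ satisfies
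\begin{equation*}
d_*(u)\ge\min\{|u|/\sqrt k,\,L^7\}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $R=\lfloor\sqrt kL^7\rfloor$. It suffices to show that $d_*(u)>L^7$ for $R\le|u|\le e^L$. Indeed, when $|u|=R$ the coordinates of $u$ lie in $[-\pi,\pi]$, so concavity of the sine gives $d_*(tu)\ge td_*(u)$ for $0\le t\le1$.

Assume (R1) and (R2), and suppose a frame $U$ violates this assertion. Choose a violating vector of least norm. After rotating the columns, it is a positive multiple of $Ue_1$. Let $D\ge R$ be the integer part of its norm. Minimality and continuity give
\begin{equation}\label{minimal}
d_*(DUe_1)\le L^7+1,\qquad d(U\theta)\ge L^7\quad(R<|\theta|\le D).
\end{equation}
Round the entries of $T$ and $h$ to $e^{-2L}\Z$. Then $\|T\|\le2n^{-2/5}$ and $|HU-UT-wh^T|\le1/\kappa$. There are at most $3^ne^{o(n)}$ tuples $(w,m,D,T,h)$. We fix one and bound the probability that it arises in this way.

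Let $\mathcal B$ be the deterministic set of regular matrices $V$ with $d_*(DVe_1)\le2L^7$, and put
\begin{equation*}
\mathcal I=\int_{\mathcal B}\exp\Big(\frac{n\gamma}2\tr(V^THV)-\frac{\kappa^2}2|HV-VT-wh^T|^2\Big)\,dV.
\end{equation*}

\emph{Lower bound when the tuple arises.} Write $V=U+\Gamma$. Then
\begin{equation*}
|HV-VT-wh^T|^2\le q(\Gamma)+4L^2\kappa^{-2},\qquad q(\Gamma):=(1+L^{-2})\big(|H\Gamma|^2+L^{-4}|\Gamma|^2\big).
\end{equation*}
Let $\Gamma$ have density proportional to $e^{-\kappa^2q(\Gamma)/2}$. Its columns are independent Gaussian vectors with covariance at most $L^8(\sigma^2nD^2)^{-1}I$, and $\E|H\Gamma|^2\le nm/\kappa^2$. With probability at least $1/2$ we therefore have
\begin{equation*}
|\Gamma|+|H\Gamma|\le L^5/D\le L^{-2},\qquad\max_a|\Gamma_a|\le n^{-2/5},\qquad|\Gamma^T\one|\le1.
\end{equation*}
By \eqref{frame}, $\|HU\|\le2n^{-2/5}$, and so $|U^T\one|\le C$ by \eqref{ones}. Together with \eqref{minimal}, these bounds show that $U+\Gamma\in\mathcal B$ and $\tr(V^THV)=o(1)$. Hence
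\begin{equation*}
\mathcal I\ge e^{-o(n)}(2\pi/\kappa^2)^{nm/2}\det(H^2+L^{-4}I)^{-m/2}.
\end{equation*}
The function $z\mapsto\int\log|x-z|\,d\musc(x)$ is $1$-Lipschitz and equals $\gamma^2/4-1/2$ at $z=\gamma$. For $z=\gamma+p/(\sigma\sqrt n)+iL^{-2}$, the function $\log|x-z|$ has total variation $O(\log n)$ on $[-n,n]$. Integration by parts and (R2) give $\frac12\log\det(H^2+L^{-4}I)\le n(\gamma^2/4-1/2+2L^{-2})$. Consequently,
\begin{equation}\label{lower}
\mathcal I\ge(2\pi e/\kappa^2)^{nm/2}e^{-nm\gamma^2/4-o(n)}.
\end{equation}

\emph{Upper bound in expectation.} Let $V^\circ$ have independent $N(0,1/n)$ entries. Its density on $\mathcal B$ is at least $(n/2\pi e)^{nm/2}e^{-o(n)}$. This bounds the volume of $\mathcal B$, and Lemma \ref{density} yields
\begin{equation}\label{upper}
\E\mathcal I\le(2\pi e/\kappa^2)^{nm/2}e^{-nm\gamma^2/4+o(n)}\,\PP(V^\circ\in\mathcal B).
\end{equation}
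If $V^\circ\in\mathcal B$, then at least $n/6$ coordinates of $DV^\circ e_1$ lie within $CL^7/\sqrt n$ of $2\pi\Z$. For each coordinate this has probability at most $CL^7(n^{-1/2}+D^{-1})\le C/\sqrt k$. Thus $\PP(V^\circ\in\mathcal B)\le2^n(C/\sqrt k)^{n/6}$. By \eqref{lower}, \eqref{upper} and Markov's inequality, the tuple arises with probability at most $e^{-10n}$. A union bound completes the proof.
\end{proof}

\subsection{The Edges at a New Vertex}

Let $\nu_l=\sqrt n\mu_l-\gamma\sigma n$ be the eigenvalues of $\sigma nH$. By (R1), $\nu_1\ge n$. By (R2), every interval $I$ of length at least $k$ satisfies
\begin{equation}\label{count}
\#\{l:\nu_l\in I\}\le C|I|,\qquad\#\{l:\nu_l\in I\}\ge c|I|\ \text{ if }I\subset[-\sqrt n,\sqrt n].
\end{equation}
Let $\mathcal N=\{l:|\nu_l|\le k^2\}$, so that $|\mathcal N|\le Ck^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\operatorname{span}\{v_l:l\in\mathcal N\}$. For $x\in\R^n$ write $\xi_l=\ip x{v_l}$ and
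\begin{equation*}
Y(x)=\big(\Pi x,Q_1(x),\ldots,Q_k(x)\big),\qquad Q_j(x)=\sum_{l\notin\mathcal N}(k^2/\nu_l)^j\xi_l^2.
\end{equation*}
We will see that $Y(x)$ essentially determines the relevant eigenvalues after a vertex with adjacency vector $x$ is added.

\begin{proposition}\label{cf}
W.h.p.~$B$ has the following property. If $x$ has independent Bernoulli$(p)$ coordinates, then for all $(u,\theta)\in\mathcal H\times\R^k$ with $|u|\ge k^8$ and $|(u,\theta)|\le e^{3k}$,
\begin{equation*}
\big|\E_x\exp\big(i\ip{(u,\theta)}{Y(x)}\big)\big|\le e^{-k^4}.
\end{equation*}
\end{proposition}

\begin{proof}
Assume (R1)--(R3) and the conclusion of Proposition \ref{structure}. Put $K=k^{10}$ and $\mathcal V_0=\operatorname{span}\{v_l:|\nu_l|\le K\}$. Unit vectors in $\mathcal V_0$ have coordinates $O(k^5\omega n^{-1/2})$, and $\mathcal V_0$ is the range of a frame with $w=0$.

Let $\mathcal P$ be the space of real polynomials $q$ of degree at most $k$ with $q(0)=0$, and put $\|q\|=\max_{|y|\le1/K}|q(y)|$. Markov's inequality for polynomials gives $|q'|\le k^{12}\|q\|$ on $[-1/K,1/K]$. Hence
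\begin{equation}\label{decay}
|q(1/\nu)|\le k^{12}\|q\|/|\nu|\qquad(|\nu|\ge K).
\end{equation}
Moreover, $|q|\ge\|q\|/2$ on an interval of length $k^{-12}/2$ running from a maximizer toward zero, and this interval stays at distance at least $k^{-12}/2$ from zero when $q\ne0$. Therefore
\begin{equation}\label{large}
|q(1/\nu)|\ge\|q\|/2\ \text{ on an interval of length }k^8/2\text{ in }\{K<|\nu|\le2k^{12}\}.
\end{equation}
The phase in the proposition is $\ip ux+x^TMx$, where $M=\sum_{l\notin\mathcal N}q_0(1/\nu_l)v_lv_l^T$ and $q_0(y)=\sum_j\theta_j(k^2y)^j$. Note that $\|M\|\le ke^{3k}$.

\smallskip
\emph{Case 1: $\|q_0\|\ge1/k$.} We symmetrize the quadratic form, in the manner of \cite{CJMS,Han2}. Let $x'$ be an independent copy of $x$ and $w=x-x'$. The difference of the two phases is $\ip uw+\ip{Mw}{x+x'}$. Given $w$, we have $x_a+x_a'=1$ when $w_a\ne0$. The other coordinates of $(x+x')/2$ are independent Bernoulli variables with parameter $p^2/(p^2+(1-p)^2)$. By \eqref{bern}, the square of the quantity to be estimated is at most
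\begin{equation}\label{decouple}
\E_w\exp\Big(-c\sum_{a:\,w_a=0}\psi\big(2(Mw)_a\big)\Big).
\end{equation}
Call $w$ \emph{good} if it has at least $n/3$ zero coordinates, if $|\ip w{v_l}|\le k^3$ for all $l$, and if $\sum_{\nu_l\in I}\ip w{v_l}^2\ge ck^8$ for every interval $I\subset[-2k^{12},2k^{12}]$ of length $k^8/2$. The last condition involves at most $n^2$ projections. By Hoeffding's inequality, \eqref{count} and \eqref{HW}, the vector $w$ is good outside an event of probability $e^{-ck^6}$.

Fix a good $w$. For $q\in\mathcal P$ put $u_q=\sum_{|\nu_l|>K}q(1/\nu_l)\ip w{v_l}v_l$. We claim that the orthogonal sum $\mathcal V=\mathcal V_0\oplus\{u_q:q\in\mathcal P\}$ is the range of a frame. Its dimension is $O(K)\le L$. By \eqref{large}, $|u_q|\ge ck^4\|q\|$. By \eqref{decay}, \eqref{count} and (R3), it follows that
\begin{equation*}
|Hu_q|\le Ck^8n^{-1/2}|u_q|,\qquad|(u_q)_a|\le k^{15}\|q\|\sum_{|\nu_l|>K}\frac{|(v_l)_a|}{|\nu_l|}\le k^{12}n^{-1/2}|u_q|.
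\end{equation*}
Since $q(y)/y-q'(0)\in\mathcal P$, we also have
\begin{equation*}
Hu_q-\frac{q'(0)}{\sigma n}w\in\mathcal V,\qquad\frac{|q'(0)|}{\sigma n}\le\frac{Ck^8}n|u_q|.
\end{equation*}
These estimates prove the claim. Now $2Mw\in\mathcal V$ and $ck^3\le|2Mw|\le e^L$. Proposition \ref{structure} gives $d_*(2Mw)^2\ge ck^5$, so \eqref{decouple} is at most $e^{-ck^5}$.

\smallskip
\emph{Case 2: $\|q_0\|<1/k$.} Here the decay comes from the linear term. Write $M=M_1+M_2$, where $M_2$ contains the terms with $|\nu_l|>K$.

The function $e^{ix^TM_1x}$ is a product of $O(K)$ factors $\exp(iq_0(1/\nu_l)\xi_l^2)$, and $|\xi_l|\le\sqrt n$. After a smooth cutoff outside this range, each factor has Fourier transform bounded by $e^{7k}/(1+t^2)$. Truncate the inversion integrals at $|t|=e^{k^5}$. This approximates $e^{ix^TM_1x}$ on $\{0,1\}^n$, with uniform error at most $e^{-k^5/2}$, by an integral of functions $e^{i\ip{u'}x}$ against a complex measure of total variation $e^{O(k^{11})}$. Every frequency satisfies $u'\in\mathcal V_0$, $u'\perp\mathcal H$ and $|u'|\le e^{2k^5}$.

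By \eqref{decay}, \eqref{count} and \eqref{ones}, we have $\|M_2\|\le1/k$ and $|M_2|+|M_2\one|\le Ck^6$. For the term $l=1$ we used $\nu_1\ge n$. Let $P=x^TM_2x-\E x^TM_2x$ and $r=k^{13}$. Centering $x$ and applying \eqref{HW} and Hoeffding's inequality gives
\begin{equation*}
(\E|P|^r)^{1/r}\le C(k^6\sqrt r+r/k)=o(r).
\end{equation*}
We may therefore replace $e^{iP}$ by its Taylor polynomial of degree $r-1$, with $L^1$ error at most $\E|P|^r/r!\le e^{-r}$. This is a polynomial in $x$ of degree at most $2r$ whose coefficients have absolute sum at most $n^{3r}$.

Proposition \ref{structure} gives $d(u+u')^2\ge k^{15}$. By \eqref{bern}, the product of $e^{i\ip{u+u'}x}$ with a monomial of degree at most $2r$ has expectation of modulus at most $\exp(-\sigma^2(k^{15}-4r))$. The quantity to be estimated is thus at most
\begin{equation*}
e^{-k^5/2}+2e^{-r}+e^{O(k^{11})}n^{3r}e^{-ck^{15}}\le e^{-k^4}.\qedhere
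\end{equation*}
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S5}

It is convenient to prove the theorem for $n+1$ vertices, labeled $0,\ldots,n$. For $x\in\R^n$ let $\lambda_j(x)$ be the $j$th largest eigenvalue of
\begin{equation*}
A(x)=\begin{pmatrix}0&x^T\\x&B\end{pmatrix},
\end{equation*}
and put $t_j(x)=\sqrt n\lambda_j(x)-\gamma\sigma n$. Choose $\gamma$ so that $n\musc([\gamma+p/(\sigma\sqrt n),2])=\min J$. Interlacing and (R2) give $\nu_j\le t_j(x)\le\nu_{j-1}$ and $|\nu_j|,|\nu_{j-1}|\le Ck$ for $j\in J$. If $t=\sqrt n\lambda-\gamma\sigma n$, then the Schur complement of $B-\lambda I$ in $A(x)-\lambda I$ is $\sqrt nf(t,x)$, where
\begin{equation*}
f(t,x)=\sum_l\frac{\xi_l^2}{t-\nu_l}-\frac tn-\gamma\sigma.
\end{equation*}

\subsection{Adding Noise to the New Edges}

Fix $B$ satisfying (R1)--(R3) and Proposition \ref{cf}. Let $x$ be Bernoulli as there, and let $\rho_Y$ be the density of $Y(x)+e^{-2k}Z$, where $Z$ is an independent standard Gaussian vector. The dimension is $O(k^2)$. We claim that
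\begin{equation}\label{shift}
\int|\rho_Y(\cdot-(h,0))-\rho_Y|\le Ck^8|h|+o(1)\qquad(h\in\mathcal H,\ 0<|h|\le1).
\end{equation}
Proposition \ref{cf}, together with the Gaussian factor at frequencies beyond $e^{3k}$, shows that the integral of $|\hat\rho_Y(u,\theta)|$ over $\{|u|\ge k^8\}$ is at most $e^{-k^4/2}$. Fix a smooth compactly supported $\chi:\R\to[0,1]$ equal to one on $[-1,1]$. Define $\tilde\rho$ by multiplying $\hat\rho_Y$ by $\chi(\ip uh/(k^8|h|))$. Then $\sup|\rho_Y-\tilde\rho|\le e^{-k^4/2}$. Since $\tilde\rho$ is a convolution of $\rho_Y$ in the direction of $h$ at scale $k^{-8}$, its derivative in that direction has $L^1$ norm $O(k^8)$. Finally, $\rho_Y$ and its translate have mass $1-o(1)$ in the centered cube of side $4n$, whose volume is at most $e^{k^3}$. This proves \eqref{shift}.

Put $s=k^{-180}$. Let $x'$ be a copy of $x$, let $\zeta$ be an independent standard Gaussian vector in $\mathcal H$, and set $\tilde x=x'+s\zeta$. We have $Y(\tilde x)=Y(x')+(s\zeta,0)$. By \eqref{shift}, the laws of $Y(x)+e^{-2k}Z$ and $Y(\tilde x)+e^{-2k}Z$ are at total variation distance $o(1)$. We can thus couple $x$ with $(x',\zeta)$ so that w.h.p.
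\begin{equation}\label{close}
|Y(x)-Y(\tilde x)|\le k^2e^{-2k}.
\end{equation}

We next show that \eqref{close} implies
\begin{equation}\label{eigclose}
\max_{j\in J}|\lambda_j(x)-\lambda_j(\tilde x)|\le e^{-k}.
\end{equation}
Replacing $\Pi\tilde x$ by $\Pi x$ moves each eigenvalue by at most $k^2e^{-2k}$, so assume they agree. For $|t|\le k^{3/2}$ and for both vectors,
\begin{equation*}
\sum_{l\notin\mathcal N}\frac{\xi_l^2}{t-\nu_l}=-\sum_{j=1}^kt^{j-1}k^{-2j}Q_j+O(nk^{-k/2}).
\end{equation*}
On this window the two Schur complements therefore differ by at most $\delta=e^{-k}/2$. Away from the spectrum of $B$, the number of eigenvalues of $A(x)$ above $\lambda$ is $\#\{l:\mu_l>\lambda\}+1_{\{f(t,x)>0\}}$. Adding $\delta$ to the corner entry adds $\delta$ to the Schur complement. Hence $\lambda_j(x)$ is at most the $j$th eigenvalue of $A(\tilde x)+\delta e_0e_0^T$, which is at most $\lambda_j(\tilde x)+\delta$. The reverse inequality is symmetric, and \eqref{eigclose} follows.

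\subsection{Transferring the Noise to the Eigenvalues}

Now write $\xi_l=\ip{x'}{v_l}$, and let $u_j$ be orthonormal eigenvectors of $A(x')$. The following hold w.h.p.~in $(B,x')$:
\begin{gather*}
|\xi_l|\le\omega\quad(l\ge2),\qquad|\xi_l|\ge k^{-3}\quad(l\in\mathcal N),\\
|\nu_l-\nu_{l'}|\ge k^{-3}\quad(l\in\mathcal N,\ l'\ne l),\qquad|u_j(0)|\le\omega/\sqrt n\quad(j\in J).
\end{gather*}
The first follows from \eqref{ones} and Hoeffding's inequality, and the second from (R3) and the Berry-Esseen theorem. The third follows from \eqref{gap}, because $\mathcal N$ lies within $Ck^2$ of $\min J$. The fourth is (R3) for $A(x')$. Fix such a pair $(B,x')$.

Let $j\in J$, write $t_j=t_j(x')$, and let $\nu_l$ be the pole nearest to $t_j$. Then $l\in\mathcal N$. Since $\nu_l$ is simple and $\xi_l\ne0$, we have $t_j\ne\nu_l$, and so $f(t_j,x')=0$. The terms of $f$ other than the $l$th have absolute sum $O(\omega^2k^5)\le k^6$. Hence $k^{-12}\le|t_j-\nu_l|\le Ck$.

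It follows that for $|t-t_j|\le k^{-13}$ and $h\in\mathcal H$ with $|h|\le k^{-4}$, all first and second partial derivatives of $f(t,x'+h)$ are bounded by $k^{40}$, while $-\partial_tf\ge k^{-9}$. Here we use the coordinates $\ip h{v_l}$ on $\mathcal H$. By the implicit function theorem, $h\mapsto t_j(x'+h)$ is smooth on $|h|\le k^{-70}$, and its second partial derivatives there are bounded by $k^{150}$.

Let $\mathsf J$ be the derivative at zero of $\Phi(h)=(t_j(x'+h))_{j\in J}$. Its rows are $2\sqrt n\,u_j(0)\Pi u_j$, where $\Pi$ also annihilates coordinate $0$. The eigenvector equation gives $u_j(0)^{-2}=n|\partial_tf(t_j,x')|\le nk^{40}$ and
\begin{equation*}
|u_j-\Pi u_j|^2=u_j(0)^2\Big(1+n\sum_{l\notin\mathcal N}\frac{\xi_l^2}{(t_j-\nu_l)^2}\Big)\le\frac{C\omega^4}{k^2}\le k^{-3/2}.
\end{equation*}
The Gram matrix of the $k$ vectors $\Pi u_j$ is therefore at least $(1-k^{-1/2})I$, and
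\begin{equation}\label{jac}
\mathsf J\mathsf J^T\ge k^{-40}I.
\end{equation}

Write $\zeta=z+z'$, where $z$ lies in the $k$-dimensional row space of $\mathsf J$ and $z'$ is orthogonal to it. Condition on $z'$, which w.h.p.~satisfies $|z'|\le k^{3/2}$. Restrict $\mathsf J$ to its row space and define
\begin{equation*}
\Psi(z)=(s\mathsf J)^{-1}\big(\Phi(sz'+sz)-\Phi(sz')\big).
\end{equation*}
On the ball $|z|\le k$, the derivative of $\Psi$ is within $Ck^{20}k^{154}s\le k^{-3}$ of the identity. There $\Psi$ is injective, $|\Psi(z)-z|\le k^{-2}$, and its Jacobian determinant is $1+O(k^{-2})$. The image of Gaussian measure on this ball thus has density at most $1+O(1/k)$ times the standard Gaussian density, and it has mass $1-o(1)$. So $\Psi(z)$ is within $o(1)$ of a standard Gaussian vector in total variation.

Consequently, given $(B,x',z')$ outside an event of probability $o(1)$, the vector $(\lambda_j(\tilde x))_{j\in J}$ is within $o(1)$ in total variation of a Gaussian vector with covariance $s^2\mathsf J\mathsf J^T/n$. By \eqref{jac} this covariance is at least $k^{-400}(n+1)^{-1}I$. Such a vector can be written as $y+k^{-200}(n+1)^{-1/2}g$, with $g$ standard Gaussian and independent of $y$. The law of $g$ does not depend on the conditioning, so the independence persists when the conditioning is removed. On the exceptional event we take $y=0$. Combining this coupling with \eqref{eigclose} proves the theorem.\qed

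\section{Proof of Theorems \ref{T2} and \ref{T3}}\label{S6}

We return to a graph with $n$ vertices and eigenvalues $\lambda_j$.

\begin{lemma}\label{block}
Uniformly over $k$ and $J$ as in Theorem \ref{T1},
\begin{equation*}
\E\sup\Big\{\Big|\frac1k\sum_{j\in J}e^{it\lambda_j}\Big|:k^{201}\sqrt n\le|t|\le e^{\sqrt k}\Big\}\to0.
\end{equation*}
\end{lemma}

\begin{proof}
Replace $\lambda_j$ by $y_j+k^{-200}n^{-1/2}g_j$ and condition on $y$. The summands become independent, with means of modulus at most $e^{-k^2/2}$. By Hoeffding's inequality their average exceeds $k^{-1/5}$ in modulus with probability at most $4\exp(-ck^{3/5})$. Take a union bound over the points of $n^{-2}\Z$ in the given range. Returning to $\lambda_j$ costs $e^{\sqrt k-k}$ w.h.p., and passing to all $t$ costs $1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Fix $\varepsilon'>0$. Apart from at most $2\varepsilon'n+k+2$ indices, $[n]$ splits into blocks of $k$ consecutive integers in $[\varepsilon'n,(1-\varepsilon')n]$. Average Lemma \ref{block} over the blocks and then let $\varepsilon'\to0$. For small $\varepsilon$, the choice $k=\lfloor n^{\varepsilon/201}\rfloor$ covers $n^{1/2+\varepsilon}\le|t|\le n$. The choice $k=\lfloor n^{1/3000}\rfloor$ covers the remaining range.\qed

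\subsection{Proof of Theorem \ref{T3}}

We also need frequencies near the inverse spacing. Put
\begin{equation*}
\ell_j=\frac{2\sqrt n}{\pi\sigma}\lambda_j,\qquad j_0=\frac n2-\frac{p\sqrt n}{\pi\sigma}.
\end{equation*}
By (R2), for each fixed $\eta>0$ we have w.h.p.
\begin{equation}\label{rigid}
\ell_j=2(j_0-j)+O(n^\eta)\qquad(|j-j_0|\le\sqrt n).
\end{equation}

\begin{lemma}\label{nonres}
Let $\delta=10^{-4}$ and $n^\varepsilon\le M\le\sqrt n$. W.h.p.,
\begin{equation*}
\sum_{|j-j_0|\le M}\psi(t\ell_j)\ge M^{1/20}\qquad\text{for all }1/M\le|t|\le\exp(M^\delta).
\end{equation*}
\end{lemma}

\begin{proof}
Averaging Lemma \ref{block} over blocks of length $k=\lfloor M^{3\delta}\rfloor$ shows that w.h.p.~the sum is at least $M$ for $M^{1/10}\le|t|\le\exp(M^\delta)$. If $M^{-1/10}\le|t|\le M^{1/10}$, apply this at $mt$ with $m=\lceil M^{1/5}\rceil$. Since $\psi(my)\le m^2\psi(y)$, the sum is at least $M^{3/5}/4$. If $1/M\le|t|\le M^{-1/10}$, then \eqref{rigid} provides $c/|t|\ge cM^{1/10}$ indices in the sum with $1/2\le|t\ell_j|\le1$.
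\end{proof}

Fix $c_1\in(0,1)$. We claim that w.h.p.
\begin{equation}\label{allfreq}
\sum_j\psi(u\lambda_j)\ge n^{1/40}\qquad\text{for }c_1/\sqrt n\le|u|\le T:=\exp(n^{\delta/2}).
\end{equation}
Lemma \ref{nonres} with $M=\sqrt n$ covers $|u|\ge2/(\pi\sigma)$. For smaller $u$, (R2) provides $c\sqrt n$ eigenvalues with $\sigma c_1/2\le|u\lambda_j|\le\sigma c_1$.

Let $\varphi$ be the characteristic function of $X-\E X$. Given $G$, the centered sum $W_n-\E_XW_n$ has characteristic function $\chi(t)=\prod_j\varphi(ta_j/n)$. By (R1) and the law of large numbers for the number of edges, w.h.p.
\begin{equation*}
a_1/n=p+o(1),\qquad\max_{j\ge2}|a_j|=O(\sqrt n),\qquad n^{-2}\sum_{j\ge2}a_j^2=\sigma^2+o(1).
\end{equation*}
The second-order expansion of $\varphi$ now gives $\chi\to\hat\rho$ pointwise, and $|\chi(t)|\le e^{-ct^2}$ for $|t|\le c\sqrt n$. Let $X^*$ be the difference of two independent copies of $X$. Since $|\varphi(u)|^2=1-\E\psi(uX^*)$ and $\psi$ is even,
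\begin{equation*}
|\chi(t)|^2\le\exp\Big(-\E_{X^*}\sum_j\psi(tX^*\lambda_j/n)\Big).
\end{equation*}
With positive probability $|X^*|$ lies in a fixed compact subset of $(0,\infty)$. Hence \eqref{allfreq} gives $|\chi(t)|\le\exp(-cn^{1/40})$ for $c\sqrt n\le|t|\le T$. Therefore $\int_{-T}^T|\chi-\hat\rho|\to0$ in probability. Since $c_0<\delta/2$, inequality \eqref{selberg} completes the proof.\qed

\section{Proof of Theorem \ref{T4}}\label{S7}

For a vector $y$ and a set $S$ of indices write $y_S=\sum_{j\in S}y_j$. The depths of the atoms are the subset sums $e_S$ of the numbers $e_j=|\ell_j|$. We count them with a Boltzmann measure, as is customary for integer partitions \cite{Fristedt}. The moment computation, including the separate treatment of linearly dependent configurations, is modeled on \cite{BCMN}.

\subsection{Reduction to Gaussian Weights}

Put $M=\sqrt\Delta$ and $k=2\lceil\Delta\rceil$, and let $J$ consist of the $k$ indices nearest to $j_0$. By \eqref{rigid}, w.h.p.~only sets $S\subset J$ have $e_S\le\Delta+2$.

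Theorem \ref{T1} gives $(\ell_j)_{j\in J}$ a Gaussian component with standard deviation at least $k^{-200}$. Split off an independent part with standard deviation $\varsigma=k^{-203}$, and absorb the rest into $y$. W.h.p.~every coordinate of the new vector $y$ exceeds $k^{-202}$ in modulus, and every coordinate of the remaining noise is smaller than $k^{-202}$. Taking absolute values then changes the signs of the noise coordinates in a way that depends only on $y$. After renaming, we have w.h.p.
\begin{equation}\label{model}
e_j=y_j+\varsigma g_j+O(ne^{-k})\qquad(j\in J),
\end{equation}
where $y_j\ge0$ and $g$ is standard Gaussian and independent of $y$.

Let $T=(\log n)/(\varsigma\sqrt M)$. W.h.p.~the vector $(e_j-y_j)_{|j-j_0|\le M}$ has norm at most $3\varsigma\sqrt M$. By \eqref{rigid}, Lemma \ref{nonres} (with $\varepsilon/2$) and the Lipschitz property of $\sqrt\psi$, w.h.p.
\begin{equation}\label{goody}
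y_j=2|j-j_0|+O(M^{1/10}),\qquad\sum_{|j-j_0|\le M}\psi(ty_j)\ge\tfrac12M^{1/20}\quad(1/M\le|t|\le T).
\end{equation}
We condition on a vector $y$ satisfying \eqref{goody}. All estimates below are uniform in $y$.

\subsection{The Density of Atoms}

Under a measure $\Q$, let $S$ contain each $j\in J$ independently with probability $q_j=(1+e^{\beta y_j})^{-1}$. Thus $\Q(S)=e^{-\beta y_S}/\mathcal Z$ for a normalizing constant $\mathcal Z$. For $\beta$ of order $1/M$, Riemann sums give
\begin{equation*}
\E_\Q y_S\sim\frac{\pi^2}{12\beta^2},\qquad\log\mathcal Z\sim\frac{\pi^2}{12\beta},\qquad\Sigma^2:=\operatorname{Var}_\Q y_S\asymp M^3.
\end{equation*}
Choose $\beta$ so that $\E_\Q y_S=\Delta$. Then $\beta\sim\pi/\sqrt{12\Delta}$, and
\begin{equation*}
\Lambda:=\frac{\mathcal Ze^{\beta\Delta}}{\sqrt{2\pi}\,\Sigma}\quad\text{satisfies}\quad\log\Lambda\sim\pi\sqrt{\Delta/3}.
\end{equation*}

Let $\chi$ be the characteristic function of $y_S-\Delta$ under $\Q$. The third absolute moments of the summands add up to $O(M^4)=o(\Sigma^3)$, so $\chi(t/\Sigma)\to e^{-t^2/2}$. By \eqref{bern} and \eqref{goody}, we have $|\chi(t)|\le e^{-c\Sigma^2t^2}$ for $|t|\le1/M$ and $|\chi(t)|\le\exp(-cM^{1/20})$ for $1/M\le|t|\le T$. Hence
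\begin{equation}\label{L1}
\int_{-T}^T\big|\chi(t)-e^{-\Sigma^2t^2/2}\big|\,dt=o(1/\Sigma).
\end{equation}
By \eqref{selberg}, the probability that $y_S-\Delta$ lies in a unit interval agrees with its normal approximation up to $o(1/\Sigma)$, uniformly in the interval. Since $\beta\to0$ and $\beta\Sigma\to\infty$, summing over unit intervals gives
\begin{equation*}
\#\{S:y_S\le\Delta\pm1\}=\mathcal Ze^{\beta\Delta}\,\E_\Q\big[e^{\beta(y_S-\Delta)};\,y_S\le\Delta\pm1\big]\sim\Lambda/\beta.
\end{equation*}
W.h.p.~$\max_{S\subset J}|e_S-y_S|\le1/2$. Therefore
\begin{equation}\label{Nasym}
\beta N/\Lambda\to1
\end{equation}
in probability, which proves the first assertion of the theorem.

\subsection{The Poisson Limit}

Fix a finite union $U$ of bounded intervals, of total length $|U|$. Call $S\subset J$ a \emph{hit} if $|y_S-\Delta|\le1$ and $\Lambda(y_S+\varsigma g_S-\Delta)\in U$. W.h.p.~the second condition implies the first for all $S$. Let $\mathcal X$ be the number of hits. For fixed $r\ge1$, let $\mathcal Y_r$ be the number of ordered $r$-tuples of hits whose indicator vectors are linearly independent.

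For a tuple $(S_1,\ldots,S_r)$, the vector $(g_{S_i})_i$ has covariance $\mathsf C=(|S_i\cap S_{i'}|)_{i,i'}$. Write $\rho_{\mathsf C}$ for the $N(0,\varsigma^2\mathsf C)$ density and $\boldsymbol y=(y_{S_i}-\Delta)_i$. Expressing the sum over tuples in terms of $\Q^r$ gives
\begin{equation}\label{moment}
\E\mathcal Y_r=(1+o(1))(\sqrt{2\pi}\,\Sigma)^r\int_{U^r}\E_{\Q^r}\big[\rho_{\mathsf C}(u/\Lambda-\boldsymbol y);\ \det\mathsf C\ne0,\ \boldsymbol y\in[-1,1]^r\big]\,du.
\end{equation}
The mean of $\mathsf C$ is $\overline{\mathsf C}=\sum_jq_j(1-q_j)I+\sum_jq_j^2\one\one^T$, whose eigenvalues are of order $M$. Call a tuple \emph{typical} if $\|\mathsf C-\overline{\mathsf C}\|\le M^{3/5}$ and each of the $2^r$ patterns of membership in $S_1,\ldots,S_r$ is realized by some $j\in J$. By Bernstein's inequality, atypical tuples have $\Q^r$-probability at most $\exp(-cM^{1/5})$. If $\det\mathsf C\ne0$, then $\det\mathsf C\ge1$ and so $\rho_{\mathsf C}\le\varsigma^{-r}$. Thus atypical tuples contribute $o(1)$ to \eqref{moment}.

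For typical tuples we have, uniformly in $v$,
\begin{equation*}
\rho_{\mathsf C}(v)=(1+o(1))\rho_{\overline{\mathsf C}}(v)+O\big(\varsigma^{-r}\exp(-cM^{1/5})\big).
\end{equation*}
Indeed, the exponents differ by $O(M^{-1/5})$ when $|v|\le\varsigma M^{3/5}$, and otherwise both densities are bounded by the error term. We may therefore replace $\mathsf C$ by $\overline{\mathsf C}$ in \eqref{moment} and remove the restrictions on the tuple. Fourier inversion gives
\begin{equation*}
\E_{\Q^r}\rho_{\overline{\mathsf C}}(u/\Lambda-\boldsymbol y)=\frac1{(2\pi)^r}\int_{\R^r}\chi(t_1)\cdots\chi(t_r)\,e^{-i\ip tu/\Lambda-\varsigma^2t^T\overline{\mathsf C}t/2}\,dt.
\end{equation*}
The integral outside $[-T,T]^r$ is at most $n^Ce^{-c\log^2n}$. By \eqref{L1}, the right side is $(1+o(1))(\sqrt{2\pi}\,\Sigma)^{-r}$. We conclude that
\begin{equation}\label{limit}
\E\mathcal Y_r\to|U|^r.
\end{equation}

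It remains to deal with dependent tuples. We have shown that w.h.p.~every independent tuple of at most $r$ hits is typical. Suppose the indicator of a set is a linear combination of the indicators in a typical tuple. The singleton patterns force each coefficient to be $0$ or $1$, and the full pattern forces their sum to be at most $1$. The set is thus empty or a member of the tuple. Since hits are nonempty, w.h.p.~any $r$ distinct hits are independent, and so
\begin{equation*}
\mathcal Y_r=\mathcal X(\mathcal X-1)\cdots(\mathcal X-r+1).
\end{equation*}
An $r$-dimensional space contains at most $2^r$ indicator vectors. Hence we always have $\mathcal Y_{r+1}\ge(\mathcal X-2^r)\mathcal Y_r$, as well as $\mathcal Y_r\le\mathcal X^r$. With \eqref{limit}, this shows that $\mathcal Y_r$ is uniformly integrable. The variables $\mathcal X=\mathcal Y_1$ are tight, and every subsequential limit has factorial moments $|U|^r$. So $\mathcal X$ converges in distribution to a Poisson variable with mean $|U|$.

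Convergence of the means and void probabilities for all such $U$ implies convergence to the Poisson process of intensity one \cite[Prop.~16.17]{Kallenberg}. By \eqref{model}, passing to the points $\Lambda(e_S-\Delta)$ moves each point by $O(\Lambda kne^{-k})=o(1)$. By \eqref{Nasym}, we may replace $\Lambda$ with $\pi N/\sqrt{12\Delta}$. This completes the proof.\qed

\section{Closing Remarks and Open Questions}\label{S8}

The noise in Theorem \ref{T1} is extracted from the $n$ coin tosses at one vertex. Producing $k$ continuous variables to accuracy $e^{-k}$ takes on the order of $k^2$ random bits, so the argument cannot be expected to go beyond $k=\sqrt n$. In particular, it does not reach individual atoms in the middle of the support, where the spacing is of order $n2^{-n}$.

\begin{problem}
Suppose $X$ is Rademacher. Does Theorem \ref{T3} hold for intervals of length $2^{-(1-\varepsilon)n}$? Do the atoms of $W_n(\boldsymbol\lambda)$ near a fixed nonzero point have Poisson statistics?
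\end{problem}

We also used the fact that deleting a vertex leaves a principal submatrix which is independent of the deleted edges. This fails for the Laplacian, whose diagonal records the degrees.

\begin{problem}
Does Theorem \ref{T1} have an analog for Laplacian eigenvalues, or for $\mathcal G(n,p)$ with $p\to0$?
\end{problem}

\end{document}
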